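# The Query Horizon of Graph Gaussian Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Gaussian processes built from a point cloud serve as substitutes for Gaussian processes on a hidden manifold. This paper determines how many noisy queries it takes to notice the substitution. For the Matérn prior of order $s$ on an $m$-dimensional manifold, with $N$ points, connectivity $h$ and $k$ eigenvectors, the answer is
$$\min\big\{k^{2s/m-1},\ h^{-8s/(m+4)},\ Nh^{m-2}\big\}$$
up to a factor $N^{o(1)}$, in the regime where the graph Laplacian is pointwise consistent. Below this horizon no adaptive algorithm can separate the two priors, and above it a nonadaptive test does. For $s>m/2+2$ the best horizon is $N^{8s/(8s+(m-2)(m+4))}$. The exponent equals one on surfaces and tends to one in every dimension as $s$ grows. Within the horizon, Bayesian optimization needs no correction for geometric misspecification, whatever the acquisition function.

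## 1 Introduction

A Gaussian process prior on a manifold is defined through the Laplace–Beltrami operator. When the manifold $\mathcal M\subset\mathbb R^d$ is known only through samples $\mathcal M_N=\{x_i\}_{i=1}^N$, one replaces that operator by a graph Laplacian and obtains a *graph Gaussian process* (GGP). Kim, Sanz-Alonso and Yang [13] use this surrogate to solve
$$\text{maximize } f(x),\qquad x\in\mathcal M_N,$$
from $L\ll N$ noisy evaluations, where $f$ is drawn from the manifold prior. They bound the expected uniform distance between the two priors and inflate an upper confidence bound (UCB) rule accordingly. In their regret bound, the misspecification term dominates after at most $N^{1/((m+4)\vee 2m)}$ queries, where $m=\dim\mathcal M$. On a surface this is $N^{1/6}$.

An optimizer, however, sees only one sample path, and sees it through noise. Two priors can be far apart in mean and still generate nearly the same data. We therefore ask:

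> *How many queries are needed before any algorithm can tell whether the objective was drawn from the manifold prior or from the graph prior?*

We call this number the *query horizon*, and we compute its exponent for Matérn priors. It is far larger than the analysis in mean suggests. For a smooth objective on a surface, a well-tuned GGP is indistinguishable from the truth for all $L\le N^{1-\varepsilon}$, which is essentially the whole range $L\ll N$.

### 1.1 Overview of our Approach

The GGP differs from the manifold prior in three ways. It omits high frequencies, its Laplacian has a bias of order $h^2$, and it inherits a small-scale roughness from the random positions of the points.

The bias puts a floor of order $h^2$ under the expected error of every coupling. Yet at frequency $\omega$ it perturbs the variances only by a relative amount $(h\omega)^2$, and a single path contains only about $\omega^m$ modes from which to detect this. Below the frequency $h^{-4/(m+4)}$, the bias can therefore be absorbed by a change of measure with small total variation cost. What remains has size $h^{4s/(m+4)}$.

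To exploit this gain we must control the roughness uniformly over the cloud at its true size $(Nh^{m-2})^{-1/2}$. This is smaller by a factor $h^2$ than the pointwise fluctuation of the graph Laplacian. We obtain it from a second-order approximation inequality on the graph. Finally, we give one test for each of the three defects, which shows that none of the three terms can be improved.

### 1.2 Contributions and Related Work

Theorem 2.3 gives matching bounds on the horizon. It rests on Proposition 2.2, a coupling whose uniform error in probability approaches $N^{-1/2}$ as $s\to\infty$ in every dimension. Corollary 2.4 shows that no coupling has *expected* error polynomially smaller than $N^{-2/(m+2)}$. Thus for $m\ge3$ our horizon cannot be reached by any improvement of convergence rates in mean. Corollary 2.5 transfers well-specified regret guarantees to the misspecified problem. It covers Thompson sampling, expected improvement and all other rules, and so addresses the question about other acquisition functions raised in [13].

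Convergence of Matérn GGPs was studied in [9, 13, 18, 19] by comparing eigenpairs one at a time. Spectral convergence has since been sharpened [1, 6, 11], with rate $N^{-2/(m+4)}$ in [11]. Cheng and Wu [7] approximate the heat semigroup directly, in the uniform norm, at rate $N^{-2/(m+6)}$. These rates all deteriorate with $m$ however smooth the prior is.

The closest work on the approximation side is that of Rosa and Rousseau [16]. Going beyond [12], they show that graph eigenvectors approximate Hölder functions of any order well enough for near-minimax regression, and the quantity $(Nh^{m-2})^{-1/2}$ appears in their upper bounds. Their results concern the span of the eigenvectors and rates of estimation. Ours concern the law of the prior, allow adaptive queries, and include converses.

That low-frequency errors in a Gaussian prior can be statistically invisible is a classical idea from the theory of equivalent measures [3, 22]. The sensitivity of bandit algorithms to total variation perturbations of the prior is studied in [20]. That theory does not apply directly here, since the two priors are mutually singular. The works [2, 15] control how a given misspecification error is amplified in the regret, whereas we reduce the error itself. Our proofs also use the interpolation method of [5, 10], Aubin–Nitsche duality from finite element analysis, and the heat kernel arguments of Nash and Davies.

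### 1.3 Outline

- Section 2 defines the horizon and states the main result, Theorem 2.3.
- Section 3 optimizes the graph parameters.
- Section 4 discusses limitations and open questions.
- The appendices contain the proofs.

### 1.4 Notation

We write $a\wedge b$ and $a\vee b$ for the minimum and maximum. The symbols $\lesssim$ and $\asymp$ hide constants independent of $N$. The norm and inner product of $L^2(\mathcal M)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. On the cloud we use $\langle g,g'\rangle_N=N^{-1}\sum_i g(x_i)g'(x_i)$, with norm $\|\cdot\|_N$. Restriction to the cloud is denoted by $R$, and is omitted inside $\langle\cdot,\cdot\rangle_N$. "With high probability" (whp) refers to the cloud, and means with probability tending to one. Other probabilities are conditional on the cloud unless we say otherwise.

## 2 The Query Horizon of the Matérn GGP

Subsection 2.1 sets up the problem, Subsection 2.2 presents the coupling, and Subsection 2.3 states the main result and its consequences.

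### 2.1 Problem Formulation

**Assumption 2.1.** $\mathcal M\subset\mathbb R^d$ is a smooth, compact, connected submanifold without boundary, of dimension $m\ge2$ and volume one. The points $x_i$ are independent and uniform on $\mathcal M$. The parameters $\kappa,\sigma>0$ and $s>m/2$ are fixed, and $\nu=s-m/2$. The connectivity and the truncation level are
$$h=N^{-\alpha},\qquad k=\lceil\Omega^m\rceil,\quad \Omega=N^\beta,\qquad 0<\beta<\alpha<1/m.$$

The condition $\alpha<1/m$ keeps the graph connected, and $\beta<\alpha$ is the requirement $k\ll h^{-m}$ of [13]. With $|B^m|$ the volume of the unit ball, set
$$W_h(x,y)=\frac{2(m+2)}{|B^m|h^{m+2}}\mathbf 1\{|x-y|<h\},\qquad \Delta_Ng(x_i)=\frac1N\sum_jW_h(x_i,x_j)\big(g(x_i)-g(x_j)\big).$$
Let $(\lambda_i,\psi_i)$ and $(\lambda_{N,i},\psi_{N,i})$ be the increasingly ordered eigenpairs of $-\Delta_{\mathcal M}$ and $\Delta_N$, orthonormal for $\langle\cdot,\cdot\rangle$ and $\langle\cdot,\cdot\rangle_N$. The manifold prior and the GGP are the laws of
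$$f=\sum_{i=1}^\infty(\kappa^2+\lambda_i)^{-s/2}\xi_i\psi_i,\qquad u_N=\sum_{i=1}^k(\kappa^2+\lambda_{N,i})^{-s/2}\xi_i\psi_{N,i},\qquad \xi_i\overset{i.i.d.}{\sim}\mathcal N(0,1).$$
These are the models of [13] without their common factor $\kappa^{\nu}$, which only rescales $\sigma$.

A *policy* chooses $z_1,\dots,z_L\in\mathcal M_N$ sequentially. After choosing $z_\ell$ it observes $y_\ell$, the value of the objective at $z_\ell$ plus independent $\mathcal N(0,\sigma^2)$ noise. It may be randomized, may repeat queries, and may know $\mathcal M$, the cloud and all parameters. Let $\mathrm{TV}_N(L)$ be the supremum, over policies with at most $L$ queries, of the total variation distance between the laws of the transcript $(z_\ell,y_\ell)_\ell$ under the objectives $Rf$ and $u_N$.

The answer involves three exponents:
$$\gamma_1=2\nu\beta,\qquad \gamma_2=\frac{8s\alpha}{m+4},\qquad \gamma_3=1-(m-2)\alpha,\qquad \gamma=\gamma_1\wedge\gamma_2\wedge\gamma_3 .$$
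They correspond to truncation, bias and roughness, in that order.

### 2.2 Coupling the Two Priors

The following result is proved in Appendix A. Its hypothesis on $\alpha$ is the regime of pointwise consistency of $\Delta_N$, and includes the exponents used in [13].

**Proposition 2.2.** *Let Assumption 2.1 hold with $\alpha<1/(m+2)$, and let $\varepsilon>0$. Whp there is a coupling of $u_N$ and $f$ such that*
$$\mathbb P\big(\|u_N-Rf\|_\infty>N^{-\gamma/2+\varepsilon}\big)=o(1).$$

### 2.3 Main Result: The Query Horizon

**Theorem 2.3.** *Let Assumption 2.1 hold with $\alpha<1/(m+2)$, and let $\varepsilon>0$. Then, in probability over the cloud,*
$$\mathrm{TV}_N(N^{\gamma-\varepsilon})\to0\qquad\text{and}\qquad \mathrm{TV}_N(N^{\gamma+\varepsilon})\to1 .$$
*The second limit is attained by a nonadaptive policy. It holds for all $\alpha<1/m$ if $\gamma$ is replaced by $\gamma_1\wedge\gamma_3$.*

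The proof is in Appendix B. Both limits hold on every manifold satisfying Assumption 2.1. The next two corollaries are proved in Appendix C. The first separates approximation in probability from approximation in mean.

**Corollary 2.4.** *Let Assumption 2.1 hold and let $\varepsilon>0$. Whp every coupling satisfies*
$$\mathbb E\|u_N-Rf\|_\infty\ge N^{-2/(m+2)-\varepsilon}.$$
*If $\alpha<1/(m+2)$, every coupling also satisfies $\mathbb P(\|u_N-Rf\|_\infty\le N^{-\gamma/2-\varepsilon})=o(1)$, so Proposition 2.2 is sharp.*

The second concerns the simple regret $r_L(g)=\max_{\mathcal M_N}g-\max_{\ell\le L}g(z_\ell)$ of a policy run on an objective $g$.

**Corollary 2.5.** *Let Assumption 2.1 hold with $\alpha<1/(m+2)$, and let $\varepsilon>0$. The following hold whp.*

*(i) For any policy and any $L\le N^{\gamma-\varepsilon}$, its runs on $f$ and on $u_N$ can be coupled so that, with probability $1-o(1)$, the transcripts coincide and*
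$$|r_L(f)-r_L(u_N)|\le N^{-\gamma/2+\varepsilon}.$$

*(ii) Fix $\delta\in(0,1)$. Using the GGP prior, run on $f$ either Thompson sampling or UCB with the uncorrected parameter $B_{N,\ell}=\sqrt{2\log(\pi^2\ell^2N/6\delta)}$. For each $L\ge 1$, with probability at least $1-\delta-o(1)$,*
$$r_L(f)\le N^\varepsilon\,(L\wedge N^\gamma)^{-\nu/(2\nu+m)} .$$

**Remark 2.6.** Part (i) also applies to policies that know $\mathcal M$. Hence a policy that maximizes $\mathbb P(r_L(u_N)\le r)$, which requires only the GGP, is asymptotically optimal for $f$ as well, up to a change of $2N^{-\gamma/2+\varepsilon}$ in $r$. In this sense, knowing the manifold has no value below the horizon. □

## 3 Tuning of the GGP Parameters

The exponent $\gamma_2$ increases with $\alpha$ and $\gamma_3$ does not. Balancing them gives the longest horizon.

**Corollary 3.1.** *Let $\nu>2$ and*
$$\alpha_*=\frac{m+4}{8s+(m-2)(m+4)},\qquad \gamma_*=\frac{8s}{8s+(m-2)(m+4)} .$$
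*If $\alpha=\alpha_*$ and $\gamma_*/(2\nu)\le\beta<\alpha_*$, the horizon has exponent $\gamma_*$. For every $0<\beta<\alpha<1/m$ and $\varepsilon>0$, we have $\mathrm{TV}_N(N^{\gamma_*+\varepsilon})\to1$ in probability.*

*Proof.* Each of the inequalities $\alpha_*<1/(m+2)$ and $\gamma_*/(2\nu)<\alpha_*$ is equivalent to $\nu>2$. For the stated parameters, $\gamma_1\ge\gamma_2=\gamma_3=\gamma_*$. If $\alpha\le\alpha_*$ then $\gamma_2\le\gamma_*$, and if $\alpha\ge\alpha_*$ then $\gamma_3\le\gamma_*$. Apply Theorem 2.3. □

The table compares $\gamma_*$ with the exponent of $L$ at which misspecification dominates the bound of [13]. It also lists the limit $4/(m+2)$ that Corollary 2.4 imposes on any horizon of the form $(\mathbb E\|u_N-Rf\|_\infty)^{-2}$.

| $m$ | $s$ | Exponent in [13] | Limit in mean | $\gamma_*$ |
|---|---|---|---|---|
| 2 | 7/2 | 1/54 | 1 | 1 |
| 3 | 8 | 1/21 | 4/5 | 64/71 |
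| 5 | 20 | 13/180 | 4/7 | 160/187 |

With this tuning, Corollary 2.5 gives regret $N^{-4\nu/(8s+(m-2)(m+4))+\varepsilon}$ at the horizon. This approaches $N^{-1/2}$ as $s\to\infty$, while the bound in [13] never falls below $N^{-1/(4m)}$. Notice also that $\alpha_*\to0$ as $s\to\infty$. Smooth priors thus call for much wider graphs than accurate eigenvalues do.

## 4 Discussion

We have identified the number of queries for which a Matérn GGP can stand in for the manifold prior, together with the three defects that eventually reveal it.

**Curse of Dimensionality.** The exponent $\gamma_*$ is close to one once $s\gg m^2$. Our statements are asymptotic, and we have not tracked how the constants depend on $s$ and $\mathcal M$.

**Sparser Graphs.** For $1/(m+2)\le\alpha<1/m$ we only bound the horizon from above. This suffices for Corollary 3.1, but leaves the optimal tuning open when $\nu<2$.

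**Beyond the Horizon.** A detectable error in the prior need not harm optimization. We do not claim that regret stops decreasing at the horizon, or that the rate in Corollary 2.5(ii) is optimal.

**Squared Exponential Priors.** Absorbing the bias uses the fact that the Matérn Cameron–Martin space is a Sobolev space, on which the bias acts with finite order. The argument does not extend to the squared exponential GGP, whose horizon remains to be determined.

---

Throughout the appendices, $\eta>0$ is a fixed number, as small as needed in terms of $m,s,\alpha,\beta,\varepsilon$. Implicit constants may depend on $\eta$. We write $X\preceq Y$ if $X\lesssim N^{C\eta}Y$, where $C$ depends only on $m$ and $s$. Set
$$\rho=(Nh^{m-2})^{-1/2}=N^{-\gamma_3/2}\ge N^{-1/2},\qquad \bar\omega=N^{-\eta}/h,$$
$$A=\kappa^2-\Delta_{\mathcal M},\qquad A_N=\kappa^2+\Delta_N,\qquad a_i=\kappa^2+\lambda_i,\qquad \|v\|_{H^p}=\|A^{p/2}v\|.$$
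For a random function $X$ on the cloud, let $\operatorname{sd}(X)=\max_i(\mathbb EX(x_i)^2)^{1/2}$. If $X$ is a linear image of white noise, this is the $L^2\to L^\infty$ norm of the linear map.

For $\omega\ge1$, let $V_\omega=\operatorname{span}\{\psi_i:\lambda_i\le\omega^2\}$, with orthogonal projection $P_\omega$. By Weyl's law, $n_\omega:=\dim V_\omega\asymp\omega^m$. With $J=m+3$, define
$$\|w\|_{[\omega]}=\sum_{j=0}^J\omega^{-j}\|\nabla^jw\|,\qquad |w|_{[\omega]}=\sum_{j=0}^J\omega^{-j}\|\nabla^jw\|_\infty .$$
Sobolev embedding on balls of radius $1/\omega$ gives
$$\|w\|_\infty\lesssim\omega^{m/2}\|w\|_{[\omega]},\qquad \Big\|\sup_{B(\cdot,1/\omega)}|w|\Big\|\lesssim\|w\|_{[\omega]}.\tag{1}$$
For $v\in V_\omega$, elliptic regularity gives $\|v\|_{[\omega]}\lesssim\|v\|$ and $\|\nabla v\|_{[\omega]}\lesssim\|\nabla v\|$. Hence, by (1) and a dyadic decomposition,
$$\sum_{\lambda_i\le\omega^2}\psi_i(x)^2\lesssim\omega^m,\qquad \|(I-P_\omega)w\|_\infty\lesssim\omega^{m/2-q}\|w\|_{H^q}\quad(q>m/2).\tag{2}$$

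By [10, Theorem 2], whp there is a map $T:\mathcal M\to\mathcal M_N$ that pushes volume to the empirical measure and moves points by $O(N^{-1/m}\log N)=o(h)$. In particular, balls of radius $\asymp h$ contain $\asymp Nh^m$ points, and $h^2\Delta_N$ is bounded in both $\|\cdot\|_N$ and $\|\cdot\|_\infty$.

## A Proof of Proposition 2.2

### A.1 Bias and Fluctuation of the Graph Laplacian

Let $\mathcal L_hv(x)=\int W_h(x,y)(v(x)-v(y))\,dy$. Define the bias $E_h$ and the fluctuation $Z$ by
$$\mathcal L_h=-\Delta_{\mathcal M}+h^2E_h,\qquad \Delta_NR=R\mathcal L_h+Z.$$

**Lemma A.1.** *For every real $p$, the operators $E_h:H^{p+4}\to H^p$ are bounded uniformly in small $h$. Moreover,*
$$\Big\|E_hv+\frac{\Delta_{\mathcal M}^2v}{4(m+4)}\Big\|\lesssim\|v\|_{H^3}+h\|v\|_{H^5},\qquad |\mathcal L_hv(x)|\lesssim\sup_{B(x,2h)}\big(|\nabla v|+|\nabla^2v|\big).$$

*Proof.* Work locally in $x$. The Morse lemma with parameters gives charts $\Phi_x$, smooth in $x$, with $|\Phi_x(z)-x|=|z|$. In particular $d\Phi_x(0)$ is an isometry. Let $\theta_x$ be the volume density in this chart. Then $\mathcal L_hv(x)=2(m+2)h^{-2}g_x(h)$, where
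$$g_x(t)=\frac1{|B^m|}\int_{|z|<1}\big(v(x)-v(\Phi_x(tz))\big)\theta_x(tz)\,dz .$$
This function is even and vanishes at zero, which gives the pointwise bound.

The averages of $z_1^2$ and $z_1^4$ over the unit ball are $1/(m+2)$ and $3/((m+2)(m+4))$. Hence $v\mapsto(m+2)g_x''(0)$ has the same principal part as $-\Delta_{\mathcal M}$. Both operators are symmetric and kill constants, so their difference is a symmetric real vector field, which must vanish. Taylor's formula now gives
$$E_hv(x)=\frac{m+2}{3}\int_0^1(1-u)^3g_x^{(4)}(uh)\,du .$$
The map $v\mapsto g^{(j)}_\cdot(t)$ is an average of differential operators of order $j$, composed with the uniformly smooth local diffeomorphisms $x\mapsto\Phi_x(tz)$. It is therefore bounded $H^{p+j}\to H^p$ for integers $p\ge0$. Since $E_h$ is symmetric, duality and interpolation give the first claim for all real $p$.

Replacing $g^{(4)}(uh)$ by $g^{(4)}(0)$ costs $O(h\|v\|_{H^5})$. The result is a fixed differential operator with principal part $-\Delta_{\mathcal M}^2/(4(m+4))$. □

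**Lemma A.2.** *Whp, for all smooth $v,w$ and all $1\le\omega\le1/h$:*

*(a)* $|\langle v,w\rangle_N-\langle v,w\rangle|\lesssim N^\eta\sqrt{\omega^m/N}\,\|v\|_{[\omega]}\|w\|_{[\omega]}$;

*(b)* $|\langle Zv,w\rangle_N|\lesssim N^\eta\omega\sqrt{\omega^m/N}\,\|\nabla v\|_{[\omega]}\|w\|_{[\omega]}$;

*(c)* $\|Zv\|_N\lesssim N^\eta\rho h^{-2}\|\nabla v\|_{[1/h]}$ *and* $\|Zv\|_\infty\lesssim N^\eta\rho h^{-2}|\nabla v|_{[1/h]}$.

*Proof.* In this proof, moments are taken over the cloud. Let $r=2^jh$, with $j\ge0$, be below a small constant, and let $B$ be a ball of radius $r$. First fix $v,w$, with $w$ supported in $B$, such that $r^j|\nabla^jv|$ and $r^j|\nabla^jw|$ are at most one on $3B$ for $j\le2$. Put $X_1=\langle v,w\rangle_N-\langle v,w\rangle$ and
$$X_2=\langle Zv,w\rangle_N=\frac1{2N^2}\sum_{i,j}W_h(x_i,x_j)\big(v(x_i)-v(x_j)\big)\big(w(x_i)-w(x_j)\big)-\langle\mathcal L_hv,w\rangle_N .$$
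Put also $X_3=Zv(x_l)$, considered conditionally on $x_l\in B$. The three means are $0$, $O(r^{m-2}/N)$ and $O(r^{-2}/N)$.

Resample one point $x_i$, with $i\ne l$ in the case of $X_3$.

- $X_1$ and $X_2$ change only if the old or the new point lies in $3B$. The changes are then $O(1/N)$ and $O(\mathsf d\,r^{-2}/N)$, where $\mathsf d=1+(Nh^m)^{-1}\sup_y\#\{j:|x_j-y|<h\}$. By Chernoff's bound, $\mathsf d$ has bounded moments.
- $X_3$ changes only if the old or the new point is within $h$ of $x_l$. The change is then $O(r^{-1}h^{-m-1}/N)$.

The moment Efron–Stein inequality [4] states that $\|X-\mathbb EX\|_{L^q}\le C_q\|(\sum_i(X-X^{(i)})^2)^{1/2}\|_{L^q}$ for $q\ge2$, where $X^{(i)}$ is the value after resampling $x_i$. It yields
$$\|X_1\|_{L^q}\lesssim\sqrt{r^m/N},\qquad \|X_2\|_{L^q}\lesssim r^{-2}\sqrt{r^m/N},\qquad \|X_3\|_{L^q}\lesssim r^{-1}\rho h^{-2}.\tag{3}$$

We now make these bounds uniform in $v,w$. Take $r\asymp1/\omega$ and a smooth partition of unity $\{\chi_B\}$ at scale $r$, such that the balls $5B$ have bounded overlap. Rescale a chart on $5B$ to unit size, multiply $v$ by a cutoff equal to one on $3B$, and expand in Fourier modes $e_p$, $p\in\mathbb Z^m$. The coefficients are
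$$O\big((1+|p|)^{-J}r^{-m/2}\|v\|_{[\omega],5B}\big),$$
where the last norm is restricted to $5B$. Do the same for $w$. For $X=X_1$ or $X_2$ we get
$$|X(v,\chi_Bw)|\lesssim r^{-m}\|v\|_{[\omega],5B}\|w\|_{[\omega],5B}\sum_{p,p'}\frac{|X(e_p,\chi_Be_{p'})|}{(1+|p|)^J(1+|p'|)^J}.$$
The sum does not depend on $v,w$. Since $J-2>m$, it obeys the same moment bounds (3). Markov's inequality with large $q$ controls it for all $B$ and $r$ at once, at the cost of a factor $N^\eta$. The same argument applies to $X_3$, with $r=h$, for all $l$ at once.

Since $Z$ kills constants, in $X_2$ and $X_3$ we may subtract from $v$ its mean on $5B$. Poincaré's inequality then replaces $\|v\|_{[\omega],5B}$ by $r\|\nabla v\|_{[\omega],5B}$. Summing over $B$ by Cauchy–Schwarz gives (a) and (b). For $x_l\in B$ we obtain
$$|Zv(x_l)|\lesssim N^\eta\rho h^{-2}h^{-m/2}\|\nabla v\|_{[1/h],5B},$$
which gives (c) because $B$ contains $O(Nh^m)$ points. □

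From now on we work on the event where Lemma A.2 holds and $T$ exists. By (a), for $\omega\le1/h$ we have $\|Rw\|_N\lesssim\|w\|_{[\omega]}$ for smooth $w$, and $\|Rv\|_N=(1+o(1))\|v\|$ uniformly for $v\in V_\omega$.

### A.2 Approximation and Heat Flow on the Graph

Let $\Pi_\omega$ be the orthogonal projection onto $RV_\omega$, and let $\Pi_\omega^\perp=I-\Pi_\omega$. For $x\in\mathcal M_N$, let $p_t^x=e^{-t\Delta_N}(N\mathbf 1_x)$.

**Lemma A.3.** *Let $1\le\omega\le\bar\omega$, and let $g$ be a function on the cloud.*

*(a)* $\|\Pi_\omega^\perp g\|_N\lesssim\omega^{-1}\|\Delta_N^{1/2}g\|_N$.

*(b)* $\lambda_{N,n_\omega}\lesssim\omega^2\lesssim\lambda_{N,n_\omega+1}$. *In particular, $\lambda_{N,k}\asymp\Omega^2$.*

*(c) For $t\ge N^{3\eta}h^2$, we have $\|p_t^x\|_N\preceq1+t^{-m/4}$ and $\|e^{|\cdot-x|/\sqrt t}p_t^x\|_N\lesssim\sqrt N$.*

*(d) If $\alpha<1/(m+2)$, then $\|\Pi_\omega^\perp g\|_N\lesssim\omega^{-2}\|A_Ng\|_N$.*

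*Proof.* (a) Let $G=g\circ T$ and $\mathcal E=\langle g,\Delta_Ng\rangle_N$. Since $|x-y|<h/2$ implies $|Tx-Ty|<h$,
$$h^{-m-2}\iint_{|x-y|<h/2}(G(x)-G(y))^2\,dx\,dy\lesssim\mathcal E .$$
Let $\bar G$ be a mollification of $G$ of radius $h/2$, normalized to preserve constants. Cauchy–Schwarz gives $\|G-\bar G\|\lesssim h\sqrt{\mathcal E}$ and $\|\nabla\bar G\|\lesssim\sqrt{\mathcal E}$. So $v=P_\omega\bar G$ satisfies $\|G-v\|\lesssim\omega^{-1}\sqrt{\mathcal E}$. By (1), $\|v\circ T-v\|\lesssim h\|\nabla v\|\lesssim h\sqrt{\mathcal E}$. Since $\|g-Rv\|_N=\|G-v\circ T\|$, (a) follows.

(b) For $v\in V_\omega$, Lemmas A.1 and A.2 give
$$\langle v,\Delta_NRv\rangle_N=\langle\mathcal L_hv,v\rangle_N+\langle Zv,v\rangle_N\lesssim\omega^2\|v\|^2 .$$
Combine this and (a) with the min–max principle.

(c) By (2), $\|\Pi_\omega g\|_\infty\lesssim\omega^{m/2}\|g\|_N$. As $p_t^x$ is a probability density for the empirical measure, duality gives $\|\Pi_\omega p_t^x\|_N\lesssim\omega^{m/2}$. By (a), the function $y(t)=\|p_t^x\|_N^2$ then satisfies $y\le C\omega^m-C\omega^{-2}y'$, with $y(0)=N$. Thus $y(t)\le C\omega^m+Ne^{-\omega^2t/C}$. Take $\omega^2=1\vee(N^\eta/t)$.

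For the second bound, fix $t$ and set $\phi=|\cdot-x|/\sqrt t$ and $q_u=e^\phi p_u^x$. Across an edge, $\phi$ changes by at most $h/\sqrt t\le1$. Therefore
$$\frac12\frac d{du}\|q_u\|_N^2\le\frac1{N^2}\sum_{i,j}W_h(x_i,x_j)\big(\cosh(\phi(x_i)-\phi(x_j))-1\big)q_u(x_i)q_u(x_j)\lesssim\frac{\|q_u\|_N^2}t .$$
Integrate over $0\le u\le t$.

(d) Let $e\perp RV_\omega$ and $z=A_N^{-1}e$. By (a),
$$\omega^2\|\Pi_\omega^\perp z\|_N^2\lesssim\langle z,A_Nz\rangle_N=\langle\Pi_\omega^\perp z,e\rangle_N,$$
so $\|\Pi_\omega^\perp z\|_N\lesssim\omega^{-2}\|e\|_N$. Write $\Pi_\omega z=RAv$ with $v\in V_\omega$. Since $\langle z,A_NRv\rangle_N=\langle e,v\rangle_N=0$,
$$\|\Pi_\omega z\|_N^2=-\langle z,Zv+h^2RE_hv\rangle_N\lesssim\big(N^\eta\rho h^{-2}+h^2\omega^2\big)\|z\|_N\|Av\| .$$
The bracket tends to zero, because $\rho h^{-2}=(Nh^{m+2})^{-1/2}$. Hence $\|\Pi_\omega z\|_N=o(1)\|z\|_N$, and so $\|A_N^{-1}\Pi_\omega^\perp\|\lesssim\omega^{-2}$. Take adjoints. □

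Part (c) with $t=\omega^{-2}$, followed by a dyadic sum, gives
$$\sum_{\lambda_{N,i}\le\omega^2}\psi_{N,i}(x)^2\preceq\omega^m\quad(1\le\omega\lesssim\Omega),\qquad \operatorname{sd}(u_N)\preceq1 .\tag{4}$$

For the rest of this appendix, assume $\alpha<1/(m+2)$. The next lemma shows that the heat flow averages out the fluctuation.

**Lemma A.4.** *Let $1\le\omega\le\bar\omega$, $t\ge0$ and $b(t)=\omega^2+(t+h^2)^{-1}$. For smooth $v$,*
$$\|e^{-tA_N}Zv\|_N\preceq\rho\,b(t)\|\nabla v\|_{[\omega]},\qquad \|e^{-tA_N}Zv\|_\infty\preceq\rho\,b(t)|\nabla v|_{[\omega]} .$$

*Proof.* We first show that, for all $g$,
$$|\langle Zv,g\rangle_N|\preceq\rho\,\|\nabla v\|_{[\omega]}\|(\omega^2+A_N)g\|_N .\tag{5}$$
Normalize the two norms on the right to one. Choose $O(\log N)$ frequencies $\omega=\omega_0\le\dots\le\omega_l=\bar\omega$ with consecutive ratios at most two, and write
$$g=\Pi_{\omega_0}g+\sum_{j=1}^l(\Pi_{\omega_j}-\Pi_{\omega_{j-1}})g+\Pi_{\bar\omega}^\perp g .$$
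The term of index $j$ is $Rw_j$ with $w_j\in V_{\omega_j}$ and $\|w_j\|\lesssim\omega_j^{-2}$. This is immediate for $j=0$, and follows from Lemma A.3(d) otherwise. By Lemma A.2(b) and $m\ge2$, it contributes at most a constant times $N^{\eta-1/2}\omega_j^{m/2-1}\le N^\eta\rho$. By Lemmas A.2(c) and A.3(d), the last term contributes $O(N^\eta\rho h^{-2}\bar\omega^{-2})\preceq\rho$. This proves (5). The first claim follows, since $\|(\omega^2+A_N)e^{-tA_N}\|\lesssim b(t)$.

For the second claim we may assume $t\le\omega^{-2}$, because $e^{-tA_N}$ is a contraction for $\|\cdot\|_\infty$. For $t\le2N^{3\eta}h^2$ the claim follows from Lemma A.2(c). Otherwise, fix $x\in\mathcal M_N$ and set
$$r=N^\eta\sqrt t,\qquad \tilde v(y)=\chi\big((y-x)/r\big)\big(v(y)-v(x)\big),$$
where $\chi\in C_c^\infty(\mathbb R^d)$ equals one on the unit ball. Then $Z\tilde v=Zv$ within distance $r/2$ of $x$, and both are $O(h^{-2}\|\nabla v\|_\infty)$ everywhere. By Lemma A.3(c),
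$$\langle Zv,p_t^x\rangle_N=\langle Z\tilde v,p_t^x\rangle_N+O(N^{-1}\|\nabla v\|_\infty).$$
Apply (5) at the frequency $\omega'=t^{-1/2}\in[\omega,\bar\omega]$. The Leibniz rule gives $\|\nabla\tilde v\|_{[\omega']}\lesssim r^{m/2}|\nabla v|_{[\omega]}$. Also,
$$\|(\omega'^2+A_N)p_t^x\|_N\lesssim t^{-1}\|p^x_{t/2}\|_N\preceq t^{-1-m/4}.$$
The resulting bound is $\preceq\rho\,t^{-1}|\nabla v|_{[\omega]}$, as required. □

### A.3 Coupling the White Noises

We keep the bias in the continuum flow through a finite Dyson series. Let $j_0=\lceil1/\eta\rceil$ and
$$Q_t^{(0)}=e^{-tA},\qquad Q_t^{(j)}=-h^2\int_0^te^{-(t-u)A}E_hQ_u^{(j-1)}\,du,\qquad Q_t=\sum_{j=0}^{j_0}Q_t^{(j)} .$$
Then $(\partial_t+\kappa^2+\mathcal L_h)Q_t=h^2E_hQ_t^{(j_0)}$.

The operator $Q_t^{(j)}$ is an integral, over a simplex of volume $t^j/j!$, of products of $j$ factors $-h^2E_h$ and $j+1$ heat operators. One heat operator runs for time at least $t/(j+1)$. We use it to gain $4j+q$ derivatives, and Lemma A.1 gives
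$$\|Q_t^{(j)}\|_{H^p\to H^{p+q}}\lesssim(h^2/t)^j\,t^{-q/2}e^{-\kappa^2t/2},\qquad p\in\mathbb R,\quad q\ge-4j.\tag{6}$$

Next, apply Gram–Schmidt to $R\psi_1,\dots,R\psi_{n_{\bar\omega}}$, in this order. The resulting vectors have the form $RU\psi_i$, where $U$ is a linear map preserving every $V_\omega$ with $\omega\le\bar\omega$. Complete them to an orthonormal basis $e_1,\dots,e_N$. The white noises
$$\xi=\sum_{i\ge1}\xi_i\psi_i,\qquad \xi^N=\sum_{i\le N}\xi_ie_i$$
satisfy $\Pi_\omega\xi^N=RUP_\omega\xi$.

**Lemma A.5.** *For $N^{4\eta}h^2\le t\le N^{2\eta}$,*
$$\operatorname{sd}\big(e^{-tA_N}\xi^N-RQ_t\xi\big)\preceq\rho\,t^{-1/2-m/4}.$$

*Proof.* Let $\omega=N^\eta t^{-1/2}\in[1,\bar\omega]$, and drop the subscript from $P_\omega$ and $\Pi_\omega$. The field to be bounded equals
$$(e^{-tA_N}R-RQ_t)P\xi\;-\;RQ_t(I-P)\xi\;+\;e^{-tA_N}\Pi^\perp\xi^N\;+\;e^{-tA_N}R(U-I)P\xi .$$
We show that each term has $\operatorname{sd}\preceq\rho\,\omega^{1+m/2}$.

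*First term.* Let $v\in V_\omega$. By (6) with $q=-2j$, we have $\|Q_u^{(j)}v\|_{H^p}\lesssim(h\omega)^{2j}\omega^p\|v\|$ for all $p\ge0$, uniformly in $u$. Together with (1), this gives
$$\|\nabla Q_uv\|_{[\omega]}\lesssim\omega\|v\|,\qquad |\nabla Q_uv|_{[\omega]}\lesssim\omega^{1+m/2}\|v\|,\qquad \|h^2E_hQ_u^{(j_0)}v\|_\infty\lesssim N^{-1}\|v\| .$$
For $\tau\le t$, Duhamel's formula reads
$$(RQ_\tau-e^{-\tau A_N}R)v=\int_0^\tau e^{-(\tau-u)A_N}\big(ZQ_uv+h^2RE_hQ_u^{(j_0)}v\big)\,du .$$
Since $\int_0^tb(u)\,du\preceq1$, Lemma A.4 yields
$$\|(RQ_\tau-e^{-\tau A_N}R)v\|_N\preceq\rho\,\omega\|v\|,\qquad \|(RQ_\tau-e^{-\tau A_N}R)v\|_\infty\preceq\rho\,\omega^{1+m/2}\|v\|.\tag{7}$$

*Second term.* For $\tau\ge N^\eta\omega^{-2}$ and large $q$, (6) gives
$$\|Q_\tau(I-P)\|_{L^2\to L^\infty}+\|(I-P)Q_\tau\|_{L^2\to L^\infty}\lesssim\omega^{-q}\tau^{-(J+q)/2}\lesssim N^{-1}.\tag{8}$$

*Third term.* Let $S=e^{-\tau A_N}$ with $\tau=N^\eta\omega^{-2}$. By (7) and (8), $\|\Pi^\perp S\Pi\|\preceq\rho\,\omega$. By Lemma A.3(a), $\|\Pi^\perp S\|=O(N^{-\eta/2})\le1/2$. Hence
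$$\|\Pi^\perp S^l\|\le\|\Pi^\perp S\Pi\|+\tfrac12\|\Pi^\perp S^{l-1}\| .$$
Iterating up to $l=\lfloor N^\eta/2\rfloor$ gives $\|\Pi^\perp e^{-tA_N/2}\|\preceq\rho\,\omega$. Take the adjoint and compose with $e^{-tA_N/2}$, whose $L^2\to L^\infty$ norm is $\preceq\omega^{m/2}$ by Lemma A.3(c).

*Fourth term.* By (2) and contractivity, it suffices to show that $\|(U-I)P\|\preceq\rho\,\omega$. Let $\Sigma$ be the Gram matrix of $R\psi_1,\dots,R\psi_{n_\omega}$. By Lemma A.2(a), $\|\Sigma-I\|=o(1)$ and
$$\|\Sigma-I\|\preceq\sqrt{\omega^m/N}\le\rho\,\omega .$$
We use a standard Cholesky perturbation argument (cf. [8]). For $u\in[0,1]$, let $Y_u$ be the upper triangular Cholesky factor with $Y_u^\top Y_u=I+u(\Sigma-I)$. Then $U=Y_1^{-1}$ on $V_\omega$, and $\|Y_u^{\pm1}\|\le2$. The upper triangular matrix $X=\dot Y_uY_u^{-1}$ satisfies
$$X+X^\top=Y_u^{-\top}(\Sigma-I)Y_u^{-1}.$$
Triangular truncation of $n\times n$ matrices increases the operator norm by at most a factor $O(\log 2n)$ [14]. So $\|\dot Y_u\|\lesssim\|\Sigma-I\|\log N$, and we integrate over $u$. □

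### A.4 Absorbing the Bias

Let $t_0=N^\eta\Omega^{-2}$, and define
$$D=\frac1{\Gamma(s/2)}\int_{t_0}^\infty t^{s/2-1}(Q_t-e^{-tA})\,dt,\qquad f_h=(A^{-s/2}+D)\xi .$$
The operator $D$ does not depend on the cloud. Since $t_0\ge h^2$, (6) gives
$$\|D\|_{L^2\to H^{s-2}}\lesssim h^2\log N,\qquad \|D\|_{L^2\to H^q}\lesssim h^2\Omega^{q+2-s}\quad(q>s-2).\tag{9}$$

**Lemma A.6.** *Realize $u_N$ using the standard normal coefficients $\langle\xi^N,\psi_{N,i}\rangle_N$. Then*
$$\operatorname{sd}(u_N-Rf_h)\preceq\Omega^{-\nu}+\rho .$$

*Proof.* Let $F(a)=\Gamma(s/2)^{-1}\int_{t_0}^\infty t^{s/2-1}e^{-ta}\,dt$. Then
$$0\le a^{-s/2}-F(a)\lesssim(t_0\wedge a^{-1})^{s/2},\qquad F(a)\lesssim a^{-s/2}e^{-t_0a/2}.$$
Recall that $\lambda_{N,k}\asymp\Omega^2$. Use the first bound and (4) for the graph modes $i\le k$. For the remaining modes, use the second bound and $\sum_i\psi_{N,i}(x)^2=N$. This gives
$$\operatorname{sd}\big(u_N-F(A_N)\xi^N\big)\preceq\Omega^{-\nu}.$$
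In the same way, (2) gives $\|A^{-s/2}-F(A)\|_{L^2\to L^\infty}\lesssim t_0^{\nu/2}\preceq\Omega^{-\nu}$.

Finally, integrate Lemma A.5 against $t^{s/2-1}dt$. Times $t>N^{2\eta}$ contribute $O(N^{-1})$ because both flows decay exponentially. Hence
$$\operatorname{sd}\big(F(A_N)\xi^N-R(F(A)+D)\xi\big)\preceq N^{-1}+\rho\int_{t_0}^{N^{2\eta}}t^{(\nu-3)/2}\,dt\preceq\rho\,(1+\Omega^{1-\nu}).$$
Since $\rho\,\Omega\le1$, the lemma follows. □

We can now prove Proposition 2.2. Let
$$\omega_*=N^{-\eta}h^{-4/(m+4)},\qquad K=P_{\omega_*}A^{s/2}D .$$
The operator $K$ has rank $O(\omega_*^m)$. By (9), its Hilbert–Schmidt norm satisfies
$$\|K\|_{\rm HS}\lesssim h^2\omega_*^{2+m/2}\log N\to0 .$$
The laws of $(I+K)\xi$ and $\xi$ differ only on a finite-dimensional subspace, and their Kullback–Leibler divergence is $O(\|K\|_{\rm HS}^2)$. By Pinsker's inequality and maximal coupling, there is a white noise $\xi'$ that equals $(I+K)\xi$ with probability $1-o(1)$. The field $f=A^{-s/2}\xi'$ has exactly the manifold law. On the event that the noises agree,
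$$f_h-f=(I-P_{\omega_*})D\xi .$$

**Case 1: $\nu>2$.** By (2) and (9) with $q=s-2>m/2$,
$$\|(I-P_{\omega_*})D\|_{L^2\to L^\infty}\lesssim h^2\omega_*^{2-\nu}\log N\preceq h^{4s/(m+4)} .$$

**Case 2: $\nu\le2$.** With $q=m/2+\eta$, the same norm is $\lesssim h^2\Omega^{2-\nu+\eta}\preceq\Omega^{-\nu}$.

In both cases, Lemma A.6 shows that $u_N-Rf$ agrees, with probability $1-o(1)$, with a centered Gaussian vector whose $\operatorname{sd}$ is
$$\preceq\Omega^{-\nu}+h^{4s/(m+4)}+\rho\asymp N^{-\gamma/2}.$$
A Gaussian tail bound and a union bound over the $N$ points finish the proof, for $\eta$ small enough. □

## B Proof of Theorem 2.3

### B.1 Below the Horizon

**Lemma B.1.** *Suppose two random objectives are coupled so that their uniform distance is at most $\epsilon$ with probability at least $p$. Then the runs of any $L$-query policy can be coupled so that, with probability at least $p-\epsilon\sqrt L/(2\sigma)$, this event holds and the transcripts coincide.*

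*Proof.* Condition on a pair of objectives at distance at most $\epsilon$. By the chain rule, the Kullback–Leibler divergence between the transcripts is at most $L\epsilon^2/(2\sigma^2)$. Apply Pinsker's inequality and maximal coupling. □

Together with Proposition 2.2, applied with $\varepsilon/4$, this proves $\mathrm{TV}_N(N^{\gamma-\varepsilon})\to0$.

### B.2 Detecting Truncation and Roughness

This subsection assumes only $\alpha<1/m$. It uses Lemmas A.1, A.2 and A.3(a)–(c), all of which hold in that range.

**Lemma B.2.** *Let $\mathsf H$ be a matrix depending on the cloud, with bounded absolute row sums. Suppose that $\mathbb E\|\mathsf HRf\|_N^2\ge\epsilon^2$ and $\operatorname{sd}(\mathsf Hu_N)=o(\epsilon)$. Then a nonadaptive test with $L\preceq\epsilon^{-2}$ queries separates the two priors with error $o(1)$.*

*Proof.* Choose a row $c$ of $\mathsf H$ such that $c^\top Rf$ has variance at least $\epsilon^2$. Draw indices $j_\ell$ independently with probabilities $|c_j|/\|c\|_1$, query $x_{j_\ell}$, and average the values $\|c\|_1\operatorname{sign}(c_{j_\ell})y_\ell$. Under either prior, by (2) and (4), this estimates the pairing of $c$ with the objective with mean squared error $\preceq1/L$. For a suitable $L\preceq\epsilon^{-2}$, that error is $o(\epsilon^2)$.

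Under the GGP the estimate is then $o_{\mathbb P}(\epsilon)$. Under the manifold prior it is within $o_{\mathbb P}(\epsilon)$ of a Gaussian variable with standard deviation at least $\epsilon$. Compare its modulus with $\tau_N\epsilon$, where $\tau_N\to0$ slowly enough. □

**Truncation.** Let $t=N^{-2\eta}\Omega^{-2}$ and $\mathsf H=(I-e^{-t\Delta_N})^l$. Since $\lambda_{N,k}\lesssim\Omega^2$, we have $\operatorname{sd}(\mathsf Hu_N)\preceq N^{-2\eta l}$. For a large fixed $l$, this is below any prescribed power of $N$.

Let $\mathcal G$ be the span of the graph eigenvectors with eigenvalue at most $1/t$. By Lemma A.3(b), we can choose $\omega\asymp t^{-1/2}$ with $n_\omega\ge2\dim\mathcal G$. The matrix $\mathsf H$ is bounded below on $\mathcal G^\perp$, and $R$ is nearly isometric on $V_\omega$. Therefore
$$\mathbb E\|\mathsf HRf\|_N^2\gtrsim\omega^{-2s}\sum_{i\le n_\omega}\operatorname{dist}(R\psi_i,\mathcal G)^2\gtrsim\omega^{m-2s}\asymp N^{-\gamma_1-2\nu\eta}.$$
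Lemma B.2 gives $\mathrm{TV}_N(N^{\gamma_1+\varepsilon})\to1$.

**Roughness.** Let $M=h^2\Delta_N$ and $\mathsf H=M^l$, where $l\ge2$ and $2l(\alpha-\beta)\ge1$. Then $\operatorname{sd}(\mathsf Hu_N)\preceq(h\Omega)^{2l}\le N^{-1}$.

Let $v=\psi_2$, a nonconstant eigenfunction, so that $\mathbb E\|\mathsf HRf\|_N^2\gtrsim\|\mathsf HRv\|_N^2$. By Lemma A.1, each function $v_j=\mathcal L_h^jv$ is bounded in every Sobolev norm. Iterate the identity $\Delta_NRv_j=Rv_{j+1}+Zv_j$ and use Lemma A.2(c). With $\zeta=h^2Zv$, this gives
$$\|\mathsf HRv-M^{l-1}\zeta\|_N\lesssim h^{2l}+N^\eta h^2\rho .\tag{10}$$
We claim that whp
$$\|\zeta\|_N\le\rho\log N,\qquad \langle\zeta,M\zeta\rangle_N\gtrsim\rho^2/\log^2N .\tag{11}$$
The first bound follows from (3), with $r\asymp1$, and Markov's inequality.

For the second, fix a ball $O$ on which $|\nabla v|$ is bounded below. Call $(i,j)$ *admissible* if $x_i\in O$ and $h/2<|x_i-x_j|<h$. Whp there are $\gtrsim N^2h^m$ admissible pairs. Given such $x_i,x_j$, the difference $\zeta(x_i)-\zeta(x_j)$ is a constant plus $N^{-1}\sum_{n\ne i,j}Y(x_n)$, where
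$$Y(y)=h^2W_h(x_i,y)\big(v(x_i)-v(y)\big)-h^2W_h(x_j,y)\big(v(x_j)-v(y)\big).$$
We have $|Y|\lesssim h^{1-m}$ and $\int Y=O(h^2)$. The set $\{y:|y-x_i|<h\le|y-x_j|\}$ has volume $\gtrsim h^m$. After removing a thin slab, $|v(y)-v(x_i)|\gtrsim h$ on half of it. Thus $\operatorname{Var}Y\asymp h^{2-m}$.

The sum therefore has standard deviation $\asymp\rho$, and its Berry–Esseen error is $O((Nh^m)^{-1/2})$. So the event $|\zeta(x_i)-\zeta(x_j)|\le\rho/\log N$ has conditional probability $o(1)$, uniformly over admissible positions. By Markov's inequality, whp it occurs for only $o(N^2h^m)$ admissible pairs. Since
$$\langle\zeta,M\zeta\rangle_N\asymp\frac1{N^2h^m}\sum_{|x_i-x_j|<h}\big(\zeta(x_i)-\zeta(x_j)\big)^2,$$
the claim (11) follows.

Jensen's inequality for the spectral measure of $M$ now gives
$$\|M^{l-1}\zeta\|_N\ge\frac{\langle\zeta,M\zeta\rangle_N^{\,l-1}}{\|\zeta\|_N^{2l-3}}\gtrsim\frac\rho{(\log N)^{4l}} .$$
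This dominates the error in (10). Lemma B.2 gives $\mathrm{TV}_N(N^{\gamma_3+\varepsilon})\to1$.

### B.3 Detecting the Bias

It remains to treat the case $\alpha<1/(m+2)$ and $\gamma_2<\gamma_1\wedge\gamma_3$. Here $\gamma_2<2\nu\alpha$, which forces $\nu>2$. By (2) and (9), the fields $f$ and $f_h$ then have bounded pointwise variance.

**Lemma B.3.** *Uniformly over $i$ with $a_it_0\le N^{-\eta}$,*
$$a_i^{s/2}\langle\psi_i,D\psi_i\rangle=\frac s{8(m+4)}h^2a_i\Big(1+O(a_i^{-1/2})+o(1)\Big).$$

*Proof.* By (6), the terms $Q_t^{(j)}$ with $j\ge2$ contribute to $D$ an operator of norm $O(h^4\log N)$ from $L^2$ to $H^{s-4}$. Their contribution to the left side is $O(h^4a_i^2\log N)=o(h^2a_i)$. For $j=1$,
$$\langle\psi_i,Q_t^{(1)}\psi_i\rangle=-h^2te^{-ta_i}\langle\psi_i,E_h\psi_i\rangle .$$
By Lemma A.1, $\langle\psi_i,E_h\psi_i\rangle=-a_i^2/(4(m+4))+O(a_i^{3/2}+ha_i^{5/2})$. Finally,
$$\frac1{\Gamma(s/2)}\int_{t_0}^\infty t^{s/2}e^{-ta_i}\,dt=\frac s2\,a_i^{-s/2-1}(1+o(1)).\qquad\square$$

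Set
$$\omega=N^\eta h^{-4/(m+4)},\qquad n=n_\omega,\qquad L=\lceil\omega^{2s}\rceil\asymp N^{\gamma_2+2s\eta}.$$
For small $\eta$ we have $L\le N$ and $\omega\le\Omega^{\nu/s}$, so Lemma B.3 applies to all $i\le n$. By Lemma A.6, a union bound and Lemma B.1, $L$ queries cannot distinguish $u_N$ from $Rf_h$. It thus suffices to separate $f_h$ from $f$.

Both fields can be taken independent of the cloud. We now average over the cloud as well, since an averaged testing error of $o(1)$ implies a conditional error of $o(1)$ whp. Query $x_1,\dots,x_L$ and compute
$$\widehat{\mathcal S}=\frac1{L(L-1)}\sum_{\ell\ne\ell'}y_\ell y_{\ell'}\sum_{i\le n}a_i^s\psi_i(x_\ell)\psi_i(x_{\ell'}).$$
Given the objective $g\in\{f,f_h\}$, this is a U-statistic with mean $\mathcal S(g)=\|P_\omega A^{s/2}g\|^2$. We have
$$\mathcal S(f)\sim\chi^2_n,\qquad \mathcal S(f_h)=\|(P_\omega+K')\xi\|^2,\qquad K'=P_\omega A^{s/2}D,$$
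and $\|K'\|\lesssim h^2\omega^2\log N\to0$ by (9). So in both cases $\mathcal S(g)$ has mean and variance $O(n)$. Hoeffding's variance formula and the Gaussian bound $\mathbb EX^2Y^2\le3\,\mathbb EX^2\,\mathbb EY^2$ give
$$\mathbb E\big(\widehat{\mathcal S}-\mathcal S(g)\big)^2\lesssim\frac{\omega^{2s}}L\mathbb E\mathcal S(g)+\frac{\omega^{4s}}{L^2}n\lesssim n .$$
Hence $\widehat{\mathcal S}$ fluctuates by $O(\sqrt n)$ under either law. On the other hand, Lemma B.3 and Weyl's law give
$$\mathbb E\mathcal S(f_h)-\mathbb E\mathcal S(f)\ge2\sum_{i\le n}a_i^{s/2}\langle\psi_i,D\psi_i\rangle\gtrsim h^2\omega^2n\asymp N^{\eta(2+m/2)}\sqrt n .$$
By Chebyshev's inequality, thresholding $\widehat{\mathcal S}$ midway between the two means separates the laws. Thus $\mathrm{TV}_N(N^{\gamma_2+\varepsilon})\to1$, which completes the proof. □

## C Proofs of Corollaries 2.4 and 2.5

**Proof of Corollary 2.4.** By Lemma B.1, every coupling satisfies
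$$\mathbb P\big(\|u_N-Rf\|_\infty\le N^{-\gamma/2-\varepsilon}\big)\le1-\mathrm{TV}_N(N^{\gamma+\varepsilon})+o(1).$$
With Theorem 2.3, this proves the second claim. It also proves the first claim when $\alpha<1/(m+2)$ and $\gamma\le4\alpha$. When $\alpha\ge1/(m+2)$, the same argument applies with $\gamma_3\le4/(m+2)$ in place of $\gamma$.

Suppose finally that $\alpha<1/(m+2)$ and $\gamma>4\alpha$. Then $\nu>2$ and $N^{-1/2}=o(h^2)$, and Lemma A.6 gives $\operatorname{sd}(u_N-Rf_h)=o(h^2)$. Fix a large index $i$. By Lemma B.3, the standard deviation of $\langle f_h,\psi_i\rangle$ exceeds that of $\langle f,\psi_i\rangle$ by at least $ch^2$, for some $c>0$. Replacing $\langle\cdot,\cdot\rangle$ by $\langle\cdot,\cdot\rangle_N$ changes these standard deviations by $O_{\mathbb P}(N^{-1/2})$. Both variables are centered Gaussian, so whp every coupling satisfies
$$\mathbb E\|u_N-Rf\|_\infty\gtrsim\mathbb E|\langle u_N,\psi_i\rangle_N|-\mathbb E|\langle f,\psi_i\rangle_N|\gtrsim h^2\ge N^{-2/(m+2)} .\qquad\square$$

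**Proof of Corollary 2.5.** When the transcripts coincide, the two regrets differ by at most $2\|u_N-Rf\|_\infty$. So (i) follows from Lemma B.1 and Proposition 2.2, applied with $\varepsilon/4$.

For (ii), since $r_L$ is nonincreasing in $L$, it suffices to show that $r_L(f)\preceq L^{-\nu/(2s)}$ for $L\le N^{\gamma-\eta}$. Let
$$\mathcal I_L=\max_{z_1,\dots,z_L}\tfrac12\log\det\big(I+\sigma^{-2}C_z\big),$$
where $C_z$ is the covariance matrix of $(u_N(z_\ell))_{\ell\le L}$. Split the GGP at the eigenvalue $\omega^2$, where $\omega=L^{1/(2s)}\le\Omega$. By Lemma A.3(b) and (4), the low part has rank $O(\omega^m)$ and pointwise variance $\preceq1$. The high part has pointwise variance $\preceq\omega^{-2\nu}$. For positive semidefinite $X,Y$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$, so
$$\mathcal I_L\preceq\omega^m+L\omega^{-2\nu}\asymp L^{m/(2s)} .$$

Consider a correctly specified Gaussian prior on $N$ points with variances at most one. UCB has cumulative regret
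$$O\Big(\sqrt{L\,\mathcal I_L\log(NL/\delta)/\log(1+\sigma^{-2})}\Big)$$
with probability $1-\delta$ [21, Theorem 1]. Thompson sampling satisfies a bound of the same order in expectation, up to an additive constant [17, Proposition 5]. Rescale by $1\vee\operatorname{sd}(u_N)\preceq1$, and for Thompson sampling apply Markov's inequality. With probability at least $1-\delta$, we obtain
$$r_L(u_N)\preceq L^{m/(4s)-1/2}=L^{-\nu/(2s)} .$$
By (i), passing from $u_N$ to $f$ costs probability $o(1)$ and adds at most $N^{-\gamma/2+\eta}\preceq L^{-\nu/(2s)}$ to the regret. Since $2s=2\nu+m$, the claim follows. □
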